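\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\DT}{\Delta_{\mathcal{T}}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\mregret}{\mathrm{Regret}_{\mathsf{MC}}}
\newcommand{\move}{\mathrm{Move}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\taumax}{\overline{\tau}}

\title{Bandits with Movement Costs via a Random Sweep}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Koren, Livni and Mansour on adversarial bandits with movement costs: when the $k$ arms are the leaves of a complete binary tree, regret plus movement over $T$ rounds can be held to $\tO(\sqrt{kT}+T/k)$.
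Our algorithm is \textsc{Exp3}, updated once every $k$ rounds. Between updates it lays its distribution around a circle and sweeps the circle once, starting at a uniformly random point.
The analysis takes about a page and gives the slightly better bound $2\sqrt{kT\ln k}+(\log_2k+3)T/k$.

The same argument recovers the $\tO(T^{2/3})$ bounds for Lipschitz losses on an interval and for pricing with patient buyers.
\end{abstract}

\section{Introduction}

In the adversarial Multi-Armed Bandit (MAB) problem, a learner picks one of $k$ arms in each of $T$ rounds and sees the loss of that arm alone. The \textsc{Exp3} algorithm~\cite{ACFS} comes within $O(\sqrt{kT\log k})$ of the best fixed arm, but it draws a fresh arm in every round. This is expensive when changing arms has a price. If every change costs one unit, the best possible regret rises to about $k^{1/3}T^{2/3}$~\cite{DDKP}.

Koren, Livni and Mansour~\cite{KLM} showed that one can do much better when short moves are cheap. Their arms are the leaves of a complete binary tree, with a metric that dominates the distances between $k$ equally spaced points of $[0,1]$. Their Slowly Moving Bandit (SMB) algorithm has regret $O(\sqrt{kT}\log k)$ and movement cost $O((T/k)\log k)$. It resamples its arm inside a subtree of random height, and keeps the probabilities of large subtrees stable by adding a signed correction to the loss estimate at each level. The corrections are defined recursively, and the estimate must be zeroed out when they could be too large. The analysis takes seven lemmas, three of them proved by induction.

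Our main result is a simpler proof of this theorem, by a simpler algorithm. Freeze the \textsc{Exp3} distribution $p$ for $k$ rounds. Give arm $i$ an arc of length $p(i)$ on a circle of circumference one, with the arms in their left-to-right order. Drop a pointer on the circle at random, advance it by $1/k$ in each round, and play the arm under it. In every round the arm has law $p$, so the ordinary loss estimate is unbiased. Over the $k$ rounds the learner travels through the arms at most once, so it moves little. The proof needs no corrections, no truncation and no induction, and the tree appears only when we compute the length of one tour.

Both applications in~\cite{KLM} follow as well. For Lipschitz losses we discretize as usual. For pricing with patient buyers the sweep has a further advantage: the price almost never falls, so almost no buyer gains by waiting.

\subsection{Related Work}

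The model and the three results that we reprove are due to Koren, Livni and Mansour~\cite{KLM}. Their sequel~\cite{KLM2} treats general metrics by extending SMB and its analysis to other trees. We know of no earlier proof of the tree bound that avoids the SMB construction.

The ingredients of our algorithm are known. The loss estimate and the potential argument are those of \textsc{Exp3}~\cite{ACFS}. Arora, Dekel and Tewari~\cite{ADT} limit switching by playing one arm throughout each block of rounds. Sampling with equally spaced points and one random offset is the \emph{systematic sampling} of survey statistics~\cite{Madow}. Cesa-Bianchi, Gentile, Mansour and Minora~\cite{CGMM} showed that \textsc{Exp3} with feedback delayed by $B$ rounds has regret $O(\sqrt{(k+B)T\log k})$, so that a delay of $k$ rounds is essentially free. Our bound for blocks of length $B$ has the same form.

Two works are closest to ours in method. Chen and Al Kontar~\cite{CA} save movement in stochastic problems by visiting each batch of arms along a traveling salesman tour. There the order of a batch does not affect the regret, whereas against an adversary it does. Gan~\cite{Gan}, in determining the minimax rate for unit switching costs, divides each block between two sampled arms and applies a uniformly random cyclic shift to the schedule. We use the same kind of shift on a tour of all the arms. Our contribution is the observation that this combination, with the unmodified \textsc{Exp3} estimate, already proves the theorem of~\cite{KLM}.

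The patient-buyer model comes from Feldman et al.~\cite{FKLMZ}, and we use the feedback convention of~\cite{KLM}. The discretizations in our applications are the standard ones~\cite{Kleinberg,KL}.

\section{Setup and Statement of Results}

\subsection{Bandits with Movement Costs}

The arms are $K=\{1,\dots,k\}$ with $k\ge2$, and $\Delta$ is a known metric on $K$. An oblivious adversary chooses $\ell_1,\dots,\ell_T\in[0,1]^k$ in advance. In round $t$ the learner plays an arm $i_t$ and observes only $\ell_t(i_t)$. We write
\[
\regret=\E\sum_{t=1}^T\ell_t(i_t)-\min_{i\in K}\sum_{t=1}^T\ell_t(i),
\qquad
\move=\E\sum_{t=2}^T\Delta(i_{t-1},i_t),
\]
and call $\mregret=\regret+\move$ the \emph{movement regret}.

\paragraph{The tree metric.}
Let $k$ be a power of two, and identify the arms, from left to right, with the leaves of a complete binary tree $\mathcal T$. The leaves are at level $0$. If the least common ancestor of $i\ne j$ is at level $d$, then $\DT(i,j)=2^d/k$. Read literally, the definition in~\cite{KLM} also charges $1/k$ when $i=j$. The following theorem holds with or without that charge.

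\begin{theorem}\label{thm:tree}
For the metric $\DT$, every $T\ge1$, every $\eta>0$ and every loss sequence, Algorithm~1 of Section~\ref{sec:alg} with block length $B=k$ satisfies
\[
\regret\le\frac{\ln k}{\eta}+\eta kT,
\qquad
\move\le(\log_2k+3)\frac Tk .
\]
In particular, $\eta=\sqrt{(\ln k)/(kT)}$ gives
$\mregret\le2\sqrt{kT\ln k}+(\log_2k+3)T/k$.
\end{theorem}

This contains Theorem~1 of~\cite{KLM}. It also gives, for our algorithm, each guarantee that Theorem~4 there gives for SMB. The movement bound has the same order, and the tuned regret bound is smaller by a factor of order $\sqrt{\log k}$.

\paragraph{Lipschitz losses on an interval.}
The same definitions apply when the set of arms is $[0,1]$.

\begin{theorem}\label{thm:lip}
Let $L\ge1$, and let $\Delta$ be a metric on $[0,1]$ with $\Delta(x,y)\le L|x-y|$. There is an algorithm whose movement regret against any $L$-Lipschitz losses $f_1,\dots,f_T:[0,1]\to[0,1]$ is $O\big(L^{1/3}T^{2/3}\sqrt{\log(2LT)}\big)$.
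\end{theorem}

\subsection{Adaptive Pricing}

A seller faces $T$ buyers, one per day, chosen in advance. Buyer $t$ has a private value $v_t\in[0,1]$ and a private patience $\tau_t\in\{0,\dots,\taumax\}$, where $\taumax\ge1$ is known. Prices lie in $[0,1]$ and are announced ahead of time: $\rho_1,\dots,\rho_{\taumax+1}$ on day $1$, and $\rho_{t+\taumax}$ on each later day $t$. After the announcement of day $t$, the seller observes the revenue from buyer $t$,
\[
r_t=\mu_t\,\ind{\mu_t\le v_t},
\qquad\text{where }\mu_t=\min\{\rho_t,\dots,\rho_{t+\tau_t}\}.
\]
The seller's regret is $\max_{\rho\in[0,1]}\sum_t\rho\,\ind{\rho\le v_t}-\E\sum_tr_t$.

\begin{theorem}\label{thm:price}
There is a pricing algorithm whose regret against any such sequence of buyers is $O\big(\taumax^{1/3}T^{2/3}\sqrt{\log(2T)}\big)$.
\end{theorem}

\section{Overview of the approach}

Suppose that the distribution $p$ is updated once every $B$ rounds. The question is how to spend the $B$ rounds of a block.

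\paragraph{Sharing the block.}
If one arm drawn from $p$ takes the whole block, the variance term in the \textsc{Exp3} bound can be as large as $Bk$ per round. If instead each arm $i$ takes about $Bp(i)$ rounds, the term is at most $B+k$. A shared block of length $B=k$ therefore costs only a constant factor in regret.

\paragraph{Sorting and rotating.}
To move little, we play the arms of a block in sorted order. A fixed order would let the adversary exploit the fact that some arms are always played early and others late. Rotating the schedule uniformly at random removes this bias. The plays within a block are then strongly dependent, but that does no harm: the regret analysis uses only the law of each single play and an upper bound on the number of plays of each arm.

\paragraph{From bandits to pricing.}
When the arms are prices in increasing order, the price can fall only when the pointer passes the origin or a new block begins. The seller ignores the feedback of the $\taumax$ days before each such event. On all other days, a patient buyer acts exactly like an impatient one.

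\section{The Sweeping Bandit Algorithm}\label{sec:alg}

We analyze the algorithm for an arbitrary metric $\Delta$ on $K$, since this takes no extra work. Let $\diam(\Delta)$ be its diameter, and let
\[
\Lambda=\Delta(1,2)+\Delta(2,3)+\dots+\Delta(k-1,k)+\Delta(k,1)
\]
be the length of the tour that visits the arms in order. We identify arm $k+1$ with arm $1$, and view $[0,1)$ as a circle.

\begin{center}
\setlength{\fboxsep}{6pt}
\fbox{\begin{minipage}{0.86\textwidth}
\textbf{Parameters:} an integer block length $B\ge1$ and a step size $\eta>0$.

Split the rounds into $m=\lceil T/B\rceil$ consecutive blocks $I_1,\dots,I_m$ of length $B$, the last possibly shorter. Set $w_1(i)=1$ for all $i\in K$. For $b=1,\dots,m$:
\begin{enumerate}[itemsep=2pt,topsep=4pt,label=(\arabic*)]
\item Let $W_b=\sum_iw_b(i)$ and $p_b(i)=w_b(i)/W_b$. Assign to arm $i$ the arc
\[
\Big[\,\textstyle\sum_{j<i}p_b(j),\ \sum_{j\le i}p_b(j)\Big).
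\]
\item Draw $U_b$ uniformly from $[0,1)$, independently of the past.
\item In each round $t\in I_b$, play the arm $i_t$ whose arc contains the pointer
\[
x_t=(U_b+t/B)\bmod1,
\]
and record $y_t=\ell_t(i_t)$.
\item For every $i\in K$, set
\[
\hl_b(i)=\frac{1}{p_b(i)}\sum_{t\in I_b}y_t\,\ind{i_t=i},
\qquad
w_{b+1}(i)=w_b(i)\,e^{-\eta\hl_b(i)}.
\]
\end{enumerate}
\end{minipage}}

\smallskip
Algorithm 1: The sweeping bandit.
\end{center}

A block takes $O(k+B)$ arithmetic operations and one random number. Theorem~\ref{thm:tree} will follow from the next bound.

\begin{theorem}\label{thm:main}
For every metric $\Delta$ and every loss sequence, Algorithm~1 satisfies
\[
\regret\le\frac{\ln k}{\eta}+\frac{\eta(B+k)T}{2},
\qquad
\move\le\big(\Lambda+\diam(\Delta)\big)\frac TB .
\]
\end{theorem}

Below, $\Pr_b$ and $\E_b$ denote probability and expectation given $U_1,\dots,U_{b-1}$. Under this conditioning $p_b$ is fixed and $U_b$ is uniform.

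\subsection{Sampling by a sweep}

\begin{lemma}\label{lem:sweep}
For every block $b$ and arm $i$:
\begin{enumerate}[nosep,label=(\alph*)]
\item $\Pr_b[i_t=i]=p_b(i)$ for each $t\in I_b$;
\item arm $i$ is played at most $Bp_b(i)+1$ times in $I_b$;
\item $\E_b[\Delta(i_{t-1},i_t)]\le\Lambda/B$ whenever $t-1$ and $t$ both lie in $I_b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $x_t$ is uniform on the circle, which gives (a). The points $x_t$, $t\in I_b$, are pairwise at least $1/B$ apart. If $n$ of them lie in the arc of $i$, then $(n-1)/B\le p_b(i)$, which gives (b).

For (c), slide the pointer forward by $1/B$, from $x_{t-1}$ to $x_t$. The arm under it changes from $j$ to $j+1$ when it reaches the right endpoint of the arc of $j$. By the triangle inequality, $\Delta(i_{t-1},i_t)$ is at most the sum of $\Delta(j,j+1)$ over the endpoints reached. Since $x_{t-1}$ is uniform, each endpoint is reached with probability $1/B$.
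\end{proof}

\subsection{Bounding the mean and variance}

\begin{lemma}\label{lem:moments}
For every block $b$ and arm $i$,
\[
\E_b\big[\hl_b(i)\big]\le\sum_{t\in I_b}\ell_t(i),
\qquad\text{and}\qquad
\E_b\sum_{j\in K}p_b(j)\,\hl_b(j)^2\le(B+k)\,|I_b| .
\]
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:sweep}(a), because $y_t\ind{i_t=i}\le\ell_t(i)\ind{i_t=i}$. In particular $\E_b[\hl_b(j)]\le|I_b|$ for every $j$. Since $0\le y_t\le1$, Lemma~\ref{lem:sweep}(b) gives $0\le p_b(j)\hl_b(j)\le Bp_b(j)+1$. Therefore
\[
\E_b\sum_jp_b(j)\,\hl_b(j)^2
\le\sum_j\big(Bp_b(j)+1\big)\,\E_b\big[\hl_b(j)\big]
\le(B+k)\,|I_b| .\qedhere
\]
\end{proof}

\subsection{Concluding the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:sweep}(c), the moves within blocks cost at most $\Lambda T/B$ in expectation. There are $m-1\le T/B$ moves between blocks, and each costs at most $\diam(\Delta)$. This proves the movement bound.

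For the regret we use the standard potential argument. We have $\ln z\le z-1$ for $z>0$, and $e^{-z}\le1-z+z^2/2$ for $z\ge0$. Also $\sum_jp_b(j)\hl_b(j)=\sum_{t\in I_b}y_t$ by the definition of $\hl_b$. Hence
\[
\ln\frac{W_{b+1}}{W_b}
=\ln\sum_jp_b(j)\,e^{-\eta\hl_b(j)}
\le-\eta\sum_{t\in I_b}y_t+\frac{\eta^2}{2}\sum_jp_b(j)\,\hl_b(j)^2 .
\]
Sum over $b$. For any fixed arm $i$, the left sides add up to
$\ln(W_{m+1}/k)\ge-\eta\sum_b\hl_b(i)-\ln k$. Rearranging,
\[
\sum_{t=1}^Ty_t-\sum_{b=1}^m\hl_b(i)
\le\frac{\ln k}{\eta}+\frac\eta2\sum_{b=1}^m\sum_jp_b(j)\,\hl_b(j)^2 .
\]
Taking expectations and applying Lemma~\ref{lem:moments} gives
\begin{equation}\label{eq:regret}
\E\sum_{t=1}^Ty_t-\sum_{t=1}^T\ell_t(i)\le\frac{\ln k}{\eta}+\frac{\eta(B+k)T}{2}.
\end{equation}
Since $y_t=\ell_t(i_t)$, this is the regret bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Each internal node of $\mathcal T$ is the least common ancestor of exactly one pair $(i,i+1)$ with $1\le i<k$: the last leaf of its left subtree and the first leaf of its right subtree. Level $d\ge1$ has $k/2^d$ nodes, each contributing $2^d/k$ to the tour, and the closing pair $(k,1)$ contributes $1$. Thus $\Lambda=\log_2k+1$, and the diameter is $1$. Theorem~\ref{thm:main} with $B=k$ gives the stated regret and $\move\le(\log_2k+2)T/k$. Charging $1/k$ for staying in place adds at most $T/k$.
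\end{proof}

This completes the proof of the main theorem. The rest of the paper treats the applications.

\subsection{Continuum-armed bandits with Lipschitz losses}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Run Algorithm~1 on the points $1/k,2/k,\dots,1$, with $B=k=\lceil L^{2/3}T^{1/3}\rceil+1$ and $\eta=\sqrt{(\ln k)/(kT)}$. On these points $\Lambda\le2L$ and the diameter is at most $L$. Every point of $[0,1]$ is within $1/k$ of one of them, so restricting the comparator to them costs at most $LT/k$. By Theorem~\ref{thm:main},
\[
\mregret\le2\sqrt{kT\ln k}+\frac{4LT}{k}=O\big(L^{1/3}T^{2/3}\sqrt{\log(2LT)}\big).\qedhere
\]
\end{proof}

\section{Online Pricing with Patient Buyers}

The proofs of Lemma~\ref{lem:moments} and of~\eqref{eq:regret} use only two facts about the value $y_t$ recorded in a round $t\in I_b$: it is determined by $U_1,\dots,U_b$, and $0\le y_t\le\ell_t(i_t)$. So~\eqref{eq:regret} still holds if we record zero on days whose feedback is unusable. (Zeroing an estimate and paying for the lost round is also used inside SMB~\cite{KLM}, for a different purpose.)

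Let arm $i$ stand for the price $a_i=(i-1)/k$, and let
\[
\ell_t(i)=1-a_i\,\ind{a_i\le v_t}
\]
be its loss against a buyer of value $v_t$ who does not wait.

\begin{center}
\setlength{\fboxsep}{6pt}
\fbox{\begin{minipage}{0.86\textwidth}
Run Algorithm~1 with $B=k=\lceil\taumax^{2/3}T^{1/3}\rceil+1$ and $\eta=\sqrt{(\ln k)/(kT)}$, as follows.
\begin{enumerate}[itemsep=2pt,topsep=4pt,label=(\arabic*)]
\item Post the price $\rho_t=a_{i_t}$ for each day $t\le T$, and the price $1$ for later days.
\item Call a day $t\in I_b$ \emph{clean} if $t+\taumax\in I_b$ and $x_t+\taumax/B<1$.
\item Record $y_t=1-r_t$ on clean days, and $y_t=0$ on all other days.
\end{enumerate}
\end{minipage}}

\smallskip
Algorithm 2: Pricing by an upward sweep.
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
The regret is at most $T$, so we may assume $\taumax\le T$. Then $B>\taumax$, and the prices due on day $1$ require no feedback. Later prices can also be announced on time. If a block ends on day $e$, the first price of the next block is due on day $e+1-\taumax$. The weights that it depends on use feedback only from clean days, all of which are at most $e-\taumax$.

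On a clean day $t$ we have $x_t<x_{t+1}<\dots<x_{t+\taumax}$ within one block, so $\rho_t\le\rho_{t+1}\le\dots\le\rho_{t+\taumax}$. Hence $\mu_t=\rho_t$ and $y_t=\ell_t(i_t)$. On the other days $y_t=0$, so~\eqref{eq:regret} applies.

Let $N$ be the number of days that are not clean. The condition $t+\taumax\in I_b$ fails on at most $\taumax$ days of each block. The condition $x_t+\taumax/B<1$ fails with probability $\taumax/B$ on each day. Thus $\E N\le2\taumax T/k+\taumax$. Since $\sum_t(1-r_t)\le\sum_ty_t+N$, inequality~\eqref{eq:regret} gives, for every arm $i$,
\[
\sum_{t=1}^Ta_i\,\ind{a_i\le v_t}-\E\sum_{t=1}^Tr_t
=\E\sum_{t=1}^T(1-r_t)-\sum_{t=1}^T\ell_t(i)
\le2\sqrt{kT\ln k}+\frac{2\taumax T}{k}+\taumax .
\]
Rounding a fixed price down to the nearest $a_i$ loses no sale and at most $1/k$ per buyer. The regret is therefore at most
\[
2\sqrt{kT\ln k}+\frac{(2\taumax+1)T}{k}+\taumax
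=O\big(\taumax^{1/3}T^{2/3}\sqrt{\log(2T)}\big).\qedhere
\]
\end{proof}

\end{document}
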